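\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Conditions for Robust Convergence of\\ Best Response in Signed Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the signed networks on which asynchronous best response converges to pure Nash equilibria robustly, that is, for every external field, after the removal of any set of relationships, and after the replacement of each node by a community of coordinating players. This happens if and only if every link is reciprocated, possibly with a different weight, and the backbone of the network is undirected up to a rescaling of the utilities. In each connected component, the backbone is the smallest connected union of blocks that contains all the structurally unbalanced ones. The condition can be tested with linearly many operations.

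For reciprocated networks, the same condition characterizes robust global reachability of the equilibria, whereas their robust existence only requires the unbalanced blocks to be undirected up to rescaling. The two classes differ: an arbitrarily small asymmetry in a coordinating triangle that joins two undirected unbalanced blocks preserves robust existence and destroys robust convergence. Sufficiency rests on a dissipation inequality that merges the potential and the super-modular arguments. Necessity is proved by constructing closed best response trajectories with no exit.
\end{abstract}

\section{Introduction}
In a signed network game, every player chooses between two actions and tries to match some of her neighbors and to differ from the others. Such games may have no pure Nash equilibrium, and best response may fail to reach the equilibria that they have. Two mechanisms are known to exclude both failures for all individual biases. If the network is undirected, the game has a potential \cite{MS}. If it is structurally balanced \cite{Harary}, a relabeling of the actions makes the game super-modular \cite{Topkis}.

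Vanelli, Arditti, Como, and Fagnani \cite{VACF} combine the two mechanisms. They split the players into a cohesive balanced core and a periphery, and give sufficient conditions for the existence, the global reachability, and the global stability of equilibria. The peripheries covered by their corollaries are again undirected or balanced. They leave open the search for necessary conditions and for efficient tests. Behind these problems lies a structural question: in which ways can undirected and balanced parts be assembled without losing convergence?

We answer this question for a robust notion of convergence. A network is regarded as a pattern of influence among groups whose sizes, internal cohesion, and biases are unknown, and whose relationships may lapse. Theorem~\ref{th:main} states that best response converges in all the resulting games exactly when the links are reciprocated and one specific subnetwork, the backbone, is undirected up to rescaling. Thus balanced parts with arbitrarily asymmetric weights may hang from an undirected network, but may not lie between two of its unbalanced parts. For comparison, Theorem~\ref{th:exist} shows that the position of the balanced parts is irrelevant to existence. Table~\ref{tab} collects the results.

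The two directions of Theorem~\ref{th:main} need different ideas. For sufficiency, we show that a coordinating group that communicates through one aggregate can only dissipate the potential of an undirected network around it, although the group has no potential of its own. The argument also covers moves of indifferent players, which stability must take into account. For necessity, the standard device of exhibiting a game without equilibria is not enough, because equilibria exist in all the critical cases. We construct instead a periodic trajectory along which only the prescribed players can ever move. The energy that keeps it going is extracted from the asymmetry of a coordinating cycle, however small.

Convergence for networks of coordinating players, or of anti-coordinating ones, is studied in \cite{RRC,ACFV}, and existence for mixed populations in \cite{CSZ}. Bayer, Kozics, and Sz\H{o}ke \cite{BKS} show that the networks that can be rescaled to undirected ones are those whose public goods games have a quadratic best response potential. Converse theorems on existence are known for cost sharing rules \cite{GMW} and for binary games of strategic substitutes \cite{Neary}. The gap between existence and reachability in general games is examined in \cite{FJS}. Among our tools, the potential used for Theorem~\ref{th:exist} comes from the theory of aggregative games \cite{Kukushkin,DHZ}. The barrier argument is the no-passing rule of \cite{Middleton,Sethna}, the work integral is that of counterclockwise systems \cite{Angeli}, and our bistable groups of players are Preisach hysterons \cite{Preisach}.

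Two limits of the results should be stated. The necessary conditions use the freedom to remove relationships and to enlarge communities, so they do not decide convergence for one fixed game. Also, stability is characterized for all networks, but existence and reachability only for reciprocated ones.

Section~\ref{sec:model} introduces the model, Section~\ref{sec:prel} gathers preliminary results, and Section~\ref{sec:main} contains the main ones. Section~\ref{sec:end} concludes, and two proofs are deferred to the appendices.

\textbf{Notational conventions.} Transposition is denoted by a prime, the all-one vector by $\one$, the $i$-th unit vector by $\one_i$, and the diagonal matrix with diagonal $d$ by $[d]$. Subscripts that are sets denote restrictions. Inequalities, minima, and maxima of vectors are entrywise.

\begin{table}[t]
\centering
\caption{Necessary and sufficient conditions}\label{tab}
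\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{1.5cm}p{1.5cm}p{3.3cm}l}
\hline
Robust property & Networks & Condition & Thm.\\ \hline
Existence & reciprocated & frustrated blocks symmetrizable & \ref{th:exist}\\
Reachability & reciprocated & backbone symmetrizable & \ref{th:main}\\
Stability & all & links reciprocated and backbone symmetrizable & \ref{th:main}\\ \hline
\end{tabular}
\end{table}

\section{Model}\label{sec:model}
\subsection{Signed network games and best responses}
A \emph{network} $\mc G$ consists of a finite set $\mc V$ and a matrix $W\in\R^{\mc V\times\mc V}$ with zero diagonal. Given an \emph{external field} $h\in\R^{\mc V}$, the \emph{signed network game} on $\mc G$ gives player $i$ the actions $\pm1$ and the utility $x_if_i(x)$, where
\[ f_i(x)=h_i+\sum\nolimits_jW_{ij}x_j\,. \]
A \emph{move} is a switch of one player $i$ with $x_if_i(x)\le0$. It is \emph{strict} if the inequality is strict, and \emph{neutral} otherwise. A neutral move can be undone by another neutral move. A (pure Nash) \emph{equilibrium} is a profile that admits no strict move.

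Following \cite{VACF}, a set of profiles is \emph{globally reachable} if some sequence of moves leads to it from every profile. It is \emph{globally stable} if, in addition, no move leaves it. Consider the dynamics in which a random player repeatedly picks a random best response. With probability one and from every initial profile, this dynamics eventually visits only equilibria exactly when some set of equilibria is globally stable.

\subsection{Variants and robust properties}
A \emph{relationship} is a pair $\{i,j\}$ with $W_{ij}\ne0$ or $W_{ji}\neq0$. The network is \emph{reciprocated} if both weights of every relationship are nonzero. They need not be equal.

\begin{definition}
A \emph{variant} of $\mc G$ is a signed network game obtained as follows.
\begin{enumerate}
\item Remove any set of relationships, setting both of their weights to zero.
\item Replace each node $i$ by a nonempty finite \emph{community} $\mc C_i$. For $i\ne j$, every player in $\mc C_i$ gives weight $W_{ij}$ to every player in $\mc C_j$. The weights inside $\mc C_i$ form an arbitrary nonnegative reciprocated network.
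\item Choose an arbitrary external field.
\end{enumerate}
The network has \emph{robust existence} if every variant has an equilibrium. It is \emph{robustly reachable} if the set of equilibria of every variant is globally reachable. It is \emph{robustly stable} if every variant has a globally stable set of equilibria.
\end{definition}

Each property implies the previous one, and all three pass to subnetworks. They are unaffected by a \emph{gauge transformation} $W\mapsto[\sigma]W[\sigma]$, with $\sigma\in\{\pm1\}^{\mc V}$, which relabels actions. They are also unaffected by a \emph{rescaling} $W\mapsto[\lambda]W$, with $\lambda$ positive, which multiplies utilities by constants.

\subsection{Blocks and backbone}
A network is \emph{balanced} if some gauge transformation makes $W$ nonnegative, and \emph{symmetrizable} if some rescaling makes $W$ symmetric. Paths, cycles, and connectivity refer to the undirected graph of the relationships. A \emph{block} is a maximal connected subnetwork without a cut node. The blocks and the cut nodes of a connected network form a tree \cite{Diestel}.

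\begin{definition}
A block is \emph{frustrated} if it is not balanced. The \emph{backbone} of a connected network is the union of the blocks in the smallest subtree that contains all frustrated blocks. It is empty if there are none. The backbone of a general network is the union of those of its components.
\end{definition}

A union of blocks is balanced, or symmetrizable, if and only if each of its blocks is. The empty network counts as symmetrizable.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1.5pt}]
\node[v] (1) at (0,0) {1}; \node[v] (2) at (2.4,0) {2};
\node[v] (3) at (1.2,1.2) {3};
\node[v] (4) at (-1.4,.7) {4}; \node[v] (5) at (-1.4,-.7) {5};
\node[v] (6) at (3.8,.7) {6}; \node[v] (7) at (3.8,-.7) {7};
\draw (1)--(3)--(2);
\draw[->] (1) to[bend right=15] node[below]{\small$1+\epsilon$} (2);
\draw[->] (2) to[bend right=15] node[above]{\small$1$} (1);
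\draw[dashed] (1)--(4)--(5)--(1) (2)--(6)--(7)--(2);
\end{tikzpicture}
\caption{The network of Example~\ref{ex}. Solid lines without arrows have weight $1$ in both directions, and dashed lines have weight $-1$ in both directions.}\label{fig}
\end{figure}

\begin{example}\label{ex}
The network in Fig.~\ref{fig} has three blocks. The outer ones are frustrated and undirected. The middle one is balanced, and it is not symmetrizable for any $\epsilon>0$. The backbone is the whole network. If nodes $6$ and $7$ are deleted, the backbone shrinks to $\{1,4,5\}$.
\end{example}

\section{Preliminary results}\label{sec:prel}
\subsection{Negative cycles}
Call a network \emph{sign-symmetric} if $W_{ij}W_{ji}>0$ for every relationship. Paths and cycles then have a sign, the product of the signs of their relationships. Such a network is balanced if and only if it has no negative cycle \cite{Harary}. It is symmetrizable if and only if every cycle is, that is, if along every cycle the products of the weights in the two directions agree \cite[Thm.~4.6]{BKS}.

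\begin{lemma}\label{lem:ears}
Let $\mc B$ be a $2$-connected sign-symmetric network with a negative cycle. Then every node lies on a negative cycle. If all negative cycles are symmetrizable, so is $\mc B$.
\end{lemma}
\begin{IEEEproof}
By Menger's theorem, any two nodes are joined to the negative cycle by disjoint, possibly trivial, paths. Completing these along the two arcs shows that any two nodes are joined by paths of both signs. Applied to adjacent nodes, this gives the first claim.

For the second claim, build $\mc B$ from a negative cycle by adding open ears \cite{Diestel}. Each ear forms a negative cycle with some path of the current subnetwork. Up to a factor, the symmetrizing vector of that cycle agrees on the path with the current one, and so extends it to the ear.
\end{IEEEproof}

\begin{lemma}\label{lem:noNE}
A sign-symmetric negative cycle that is not symmetrizable has a variant without equilibria.
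\end{lemma}
\begin{IEEEproof}
Fix a node $c$, and let $\mc N$ be the remaining path. We may assume that $W_{\mc N\mc N}$ is nonnegative and symmetric. The vectors $r=W_{c\mc N}'$ and $b=W_{\mc Nc}$ have one positive and one negative entry, in the same places, and are not proportional. Hence $(r'v)(b'v)<0$ for some positive $v$.

Put $d_j=(W_{\mc N\mc N}v)_j/v_j+\eta$ and $A=[d]-W_{\mc N\mc N}$. For $\eta=0$, the matrix $A$ is positive semidefinite with kernel spanned by $v$. So for small $\eta>0$ it is positive definite and $r'A^{-1}b<0$.

Use communities without internal links, and write $y_j$ for the sum of the actions in $\mc C_j$. Let $\mc C_c$ have $m$ players with a common field in $(-1,1)$, chosen so that they are never indifferent. For $j\in\mc N$, let $\mc C_j$ have $n>m\|A^{-1}b\|_\infty$ players, the $k$-th with field $d_j(n+1-2k)$.

At an equilibrium, $y_c=\pm m$. Moreover, $(Ay_{\mc N}-by_c)_j$ is at most $d_j$ if $y_j>-n$, and at least $-d_j$ if $y_j<n$. Thus $z=y_{\mc N}-A^{-1}by_c$ satisfies $z'Az\le\sum_jd_j|z_j|$, and is bounded independently of $m$ and $n$. The players in $\mc C_c$ therefore have $f=(r'A^{-1}b)\,y_c+O(1)$. For large $m$ they all have a strict move, a contradiction.
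\end{IEEEproof}

\subsection{Coordinating modules}
A \emph{module} is a set $\mc M$ of players with nonnegative weights among them, together with two nonnegative vectors $p$ and $q$ with the same support. It receives a scalar \emph{input} $u$ and produces an \emph{output} $y$ according to
\[ f_i(x)=h_i+p_iu+\sum_{j\in\mc M}W_{ij}x_j\,,\qquad y(x)=q'x\,. \]
Players with $p_i=q_i=0$ are \emph{interior}. A \emph{class at $u$} is a minimal nonempty set of profiles of $\mc M$ that is closed under the moves available at input $u$.

\begin{lemma}\label{lem:module}
Consider a reciprocated module, and let $x$ belong to a class at $u$.
\begin{enumerate}
\item[(i)] The profile $x$ is an equilibrium at input $u$.
\item[(ii)] Starting from $x$, moves made at inputs greater than $u$ keep the output at least $y(x)$.
\item[(iii)] Suppose that $\tilde u>u$ and that $x$ belongs to no class at $\tilde u$. Take a class at $\tilde u$ that is reachable from $x$ at input $\tilde u$. Starting anywhere in it, and under moves made at inputs at least $\tilde u$, the output is always greater than $y(x)$.
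\end{enumerate}
The mirror statements hold for smaller inputs. For a module that is not reciprocated, all of this holds if only strict moves are allowed, also in the definition of a class.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:module}.\end{IEEEproof}

\subsection{Circuits}
To build traps, we first prescribe the evolution of the community aggregates and then design players who follow it. Consider a periodic sequence $(y^t)$ in $\R^{\mc V}$ in which \emph{step} $t$, from $y^{t-1}$ to $y^t$, changes exactly one coordinate. Assume that, over a period, every coordinate rises monotonically from its minimum to a larger maximum and falls monotonically back. A \emph{level} of node $i$ is a number between these extremes that $y_i$ never takes. It is crossed once per period in each direction.

\begin{definition}
The sequence is a \emph{circuit} if, whenever a level of node $i$ is crossed downward in step $s$ and next upward in step $t$,
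\begin{equation}\label{record}
(Wy^r)_i<(Wy^{t-1})_i\qquad\text{for } s-1\le r<t-1\,,
\end{equation}
and the reverse inequality holds with the directions exchanged.
\end{definition}

\begin{lemma}\label{lem:circuit}
A network with a circuit is not robustly reachable.
\end{lemma}
\begin{IEEEproof}
The inequalities are strict, so we may assume that all coordinates are rational. For any two consecutive values $\xi<\tilde\xi$ taken by $y_i$, put in $\mc C_i$ a \emph{cell} of $K(\tilde\xi-\xi)/2$ players. Here $K$ is chosen to make all these numbers integers larger than one. Up to an additive constant, which we absorb in the external field, $y_i$ is the sum of the actions in $\mc C_i$ divided by $K$.

Let $U$ and $D$ be the values of $(Wy)_i$ when a given cell is crossed upward and downward. By \eqref{record}, $U>D$. Fix a small $\tau>0$. Link the members of the cell by equal positive weights, and choose their field, so that each of them has
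\[ \frac fK=(Wy)_i-\frac{U+D}2+\Big(\frac{U-D}2-\tau\Big)\bar x\,, \]
where $\bar x$ is the mean action of the other members. If the whole cell plays $-1$, none of its members has a move as long as $(Wy)_i<U-\tau$. If $(Wy)_i=U$, all of them strictly prefer $+1$, whatever the others do. The symmetric statements hold for $D$.

Consider the profiles in which, for some $t$, the steps before $t$ have been completed and a proper subset of the players of step $t$ has switched. Their aggregate is a convex combination of $y^{t-1}$ and $y^t$ other than $y^t$. All players of step $t$ strictly prefer their new action. For every other cell, \eqref{record} gives $(Wy)_i<U$ if it plays $-1$, and $(Wy)_i>D$ if it plays $+1$. There are finitely many such profiles. So for small $\tau$ the only moves are the strict moves that advance step $t$. This set of profiles is closed under moves and contains no equilibrium.
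\end{IEEEproof}

\section{Main results}\label{sec:main}
\subsection{Existence of Nash equilibria}
We start with existence, which provides both the first obstruction to convergence and a term of comparison.

\begin{theorem}\label{th:exist}
A reciprocated network has robust existence if and only if each of its frustrated blocks is symmetrizable.
\end{theorem}
\begin{IEEEproof}
A relationship whose weights have opposite signs yields matching pennies. So robust existence forces sign-symmetry, and necessity follows from Lemmas~\ref{lem:ears} and~\ref{lem:noNE}.

For sufficiency, assume that $\mc G$ is connected and fix a variant. Every block of $\mc G$ is balanced or symmetrizable, and remains so when relationships are removed. Root $\mc G$ at a node, and write $y_i$ for the sum of the actions in $\mc C_i$. We prove the following claim from the leaves up; at the root it gives the result.

\emph{If $u$ is added to the field of all players in $\mc C_i$, then the game restricted to $\mc C_i$ and the communities below it has an equilibrium whose aggregate $y_i=g_i(u)$ is nondecreasing in $u$.}

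Let $\mc B$ be a block hanging from $i$. For each value of $y_i$, we select an equilibrium of the players lying below $i$ through $\mc B$, in such a way that the feedback $\sum_{j\in\mc B}W_{ij}y_j$ is nondecreasing in $y_i$.

If $\mc B$ is balanced, make it nonnegative by a gauge transformation, which preserves the claim at its other nodes. Then take the least solution of $y_j=g_j(\sum_{k\in\mc B}W_{jk}y_k)$, $j\in\mc B\setminus\{i\}$, given by Tarski's theorem.

Suppose instead that $\lambda$ symmetrizes $\mc B$. Let $\theta_1<\dots<\theta_n$ be the jump points of $g_j$, and $\xi_0<\dots<\xi_n$ its values on the open intervals that they delimit. The equilibrium conditions are closed in $u$, so $\xi_r$ is an equilibrium aggregate on the whole closure of its interval. Define $\kappa_j$ by $\kappa_j(\xi_r)-\kappa_j(\xi_{r-1})=\theta_r(\xi_r-\xi_{r-1})$. That closure is then exactly the set of $u$ for which $\xi_r$ maximizes $u\xi-\kappa_j(\xi)$. Hence, for fixed $y_i$, every maximizer of
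\[ \frac12\sum_{j,k\in\mc B}\lambda_jW_{jk}y_jy_k-\sum_{j\in\mc B\setminus\{i\}}\lambda_j\kappa_j(y_j) \]
yields an equilibrium. The parameter $y_i$ enters only through $\lambda_iy_i$ times the feedback. So the feedback at a maximizer is nondecreasing in $y_i$.

With these selections for all blocks hanging from $i$, the function $f$ of each player in $\mc C_i$ is nondecreasing in $u$ and in the profile of $\mc C_i$. Break indifference in favor of $-1$. The least fixed point of the resulting monotone map proves the claim at $i$.
\end{IEEEproof}

\subsection{Stability of Nash equilibria}
We next show that an undirected signed network of coordinating modules converges. Call a game \emph{modular} if its players are partitioned into modules $\mc M_a$ and there is a symmetric matrix $J$ with zero diagonal such that
\[ W_{ij}=p_iJ_{ab}q_j\,,\qquad i\in\mc M_a,\ j\in\mc M_b,\ a\ne b\,. \]
The entries of $J$ may have any sign. One module gives a network coordination game, and singleton modules give all symmetrizable games. In general, a modular game is neither a potential game nor super-modular.

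\begin{proposition}\label{prop:modular}
The set of equilibria of a modular game is globally reachable. If the modules are reciprocated, it contains a globally stable subset.
\end{proposition}
\begin{IEEEproof}
Module $a$ has input $u_a=\sum_bJ_{ab}y_b$. Allow all moves if the modules are reciprocated, and only strict moves otherwise. A \emph{relaxation} of module $a$ replaces its profile by any member of any class at $u_a$ that is reachable from it. It can be realized by a sequence of moves, possibly empty.

Let $\mc K$ be a minimal nonempty set of profiles that is closed under relaxations. We claim that, throughout $\mc K$, every module lies in a class at its current input. Then $\mc K$ consists of equilibria, by Lemma~\ref{lem:module}(i). In the reciprocated case, every move from $\mc K$ is a relaxation and stays in $\mc K$. The union of all such sets $\mc K$ is globally reachable, so the claim proves the proposition.

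Suppose that module $a$ lies in no class at some profile in $\mc K$. By minimality, there is a closed sequence of relaxations that includes one of module $a$ from that profile, and at least one of every module. For a given module, number its relaxations cyclically by $t$. Let $u^t$ be the input during the $t$-th one and $y^t$ the output after it. Define the \emph{work} of the module as
\begin{align*}
E&=\sum_tu^t(y^t-y^{t-1})\\
&=\int_{\min_tu^t}^{\infty}\ \sum_{t:\,u^t>\theta}(y^t-y^{t-1})\,d\theta\,.
\end{align*}
The second equality holds because the increments sum to zero. By the symmetry of $J$, a relaxation changes $\frac12\sum_{a,b}J_{ab}y_ay_b$ by $u^t(y^t-y^{t-1})$. So the works of all modules sum to zero.

For $\theta\ge\min_tu^t$, the set $\{t:u^t>\theta\}$ splits into maximal cyclic intervals $[t_1,t_2]$, each with $u^{t_1-1}\le\theta$. Such an interval contributes $y^{t_2}-y^{t_1-1}$ to the integrand. This is nonnegative by Lemma~\ref{lem:module}(ii), so every work is nonnegative.

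Finally, let $t$ be the distinguished relaxation of module $a$. It starts from a profile that lies in a class at $u^{t-1}$ and in none at $u^t$, so $u^t\ne u^{t-1}$. Changing the sign of all actions and fields if necessary, assume that $u^t>u^{t-1}$. For $\theta$ slightly below $u^t$, one interval starts at $t$ and has all its inputs at least $u^t$. Its contribution is positive by Lemma~\ref{lem:module}(iii). Hence module $a$ has positive work, a contradiction.
\end{IEEEproof}

The obstruction that separates convergence from existence is the following. A \emph{dumbbell} is a sign-symmetric network formed by:
\begin{itemize}
\item a positive cycle $\mc Z_0$ that is not symmetrizable;
\item two negative symmetrizable cycles $\mc Z_1$ and $\mc Z_2$;
\item two disjoint, possibly trivial, paths, the $j$-th joining a node $e_j$ of $\mc Z_0$ to a node $m_j$ of $\mc Z_j$.
\end{itemize}
These parts meet only at the nodes named. Fig.~\ref{fig} shows a dumbbell with trivial paths.

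\begin{proposition}\label{prop:dumbbell}
Every dumbbell has a circuit.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:dumbbell}.\end{IEEEproof}

The construction resembles an engine. One node of each negative cycle acts as a switch. The other nodes form a coordinating network, which makes a long stroke upward while the switches are on and downward while they are off. Along the stroke, the two switches take turns in pushing and in being recharged. Because $\mc Z_0$ is not symmetrizable, the rate at which they exchange energy can be modulated in step with these turns. The surplus flips them at the end of the stroke.

We can now state the main result.

\begin{theorem}\label{th:main}
For every network $\mc G$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mc G$ is robustly stable;
\item[(ii)] $\mc G$ is reciprocated and robustly reachable;
\item[(iii)] $\mc G$ is reciprocated and its backbone is symmetrizable.
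\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i)$\Rightarrow$(ii). Only reciprocation needs proof. Suppose that $W_{ij}\ne0=W_{ji}$. Keep this relationship alone, with singleton communities and zero field. At every equilibrium, player $j$ has a neutral move, after which player $i$ has a strict one. So no set of equilibria is globally stable. This example appears in \cite{VACF}.

(ii)$\Rightarrow$(iii). By Theorem~\ref{th:exist}, all frustrated blocks are symmetrizable, and in particular $\mc G$ is sign-symmetric. Suppose that a block $\mc B$ of the backbone is not symmetrizable. It is then balanced, and it contains a positive cycle $\mc Z_0$ that is not symmetrizable. By the minimality of the backbone, two distinct cut nodes of $\mc B$ lead to frustrated blocks $\mc B_1$ and $\mc B_2$.

Join these cut nodes to $\mc Z_0$ by disjoint paths in $\mc B$. Extend the $j$-th path outside $\mc B$ until it first meets $\mc B_j$, at a node $m_j$. By Lemma~\ref{lem:ears}, $m_j$ lies on a negative cycle $\mc Z_j$ of $\mc B_j$, which is symmetrizable. We have found a dumbbell in $\mc G$. This contradicts robust reachability, by Proposition~\ref{prop:dumbbell} and Lemma~\ref{lem:circuit}.

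(iii)$\Rightarrow$(i). Group each node $a$ of the backbone with all the nodes that it separates from the backbone. Let each component with empty backbone be one more group. Every group is a single node or a union of balanced blocks, so a gauge transformation makes all weights inside the groups nonnegative. The only relationships between groups are those of the backbone, and a rescaling makes them symmetric.

In any variant, the communities of one group form a reciprocated module. Its vectors $p=q$ are the indicator of $\mc C_a$, or zero if the group has no backbone node. Proposition~\ref{prop:modular} applies.
\end{IEEEproof}

\begin{corollary}
Robust stability of a network, and robust existence and reachability of a reciprocated network, can be decided with a number of arithmetic operations linear in the number of nodes and links.
\end{corollary}
\begin{IEEEproof}
Compute the blocks \cite{HT}. In each of them, propagate $\sigma$ and $\lambda$ along a spanning tree and check all the relationships. The backbone is obtained by repeatedly deleting from the tree of blocks and cut nodes the leaves that are not frustrated blocks.
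\end{IEEEproof}

\addtocounter{example}{-1}
\begin{example}[cont'd]
For every $\epsilon>0$, all variants of the network in Fig.~\ref{fig} have an equilibrium, by Theorem~\ref{th:exist}. By Theorem~\ref{th:main}, some variant has a profile from which no equilibrium can be reached. The network becomes robustly stable if $\epsilon=0$, or if nodes $6$ and $7$ are deleted. In the latter case it is neither balanced nor symmetrizable.
\end{example}

\begin{remark}
Besides its hypotheses on the core, \cite[Thm.~2]{VACF} assumes that the periphery, with the core frozen, has a globally reachable or a globally stable set of equilibria. The corollaries in \cite{VACF} verify the first assumption for balanced peripheries and the second for undirected ones. Freezing the core only changes the external field. So Theorem~\ref{th:main} verifies both for every reciprocated periphery with symmetrizable backbone. This includes stability for all reciprocated balanced peripheries.
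\end{remark}

\section{Concluding remarks}\label{sec:end}
We have characterized the signed networks on which best response converges for all fields, all coordinating communities, and all removals of relationships. In reciprocated networks, potential and super-modular blocks can be assembled freely as far as robust existence is concerned. Robust convergence requires, in addition, that all frustration in a component lie in one connected symmetrizable part.

Two problems remain open. The first is to characterize robust reachability in the presence of one-way links, where Proposition~\ref{prop:modular} gives only a sufficient condition. The second is to decide whether modularity is necessary for stability when communities and fields vary but relationships cannot be removed.

\appendices
\section{Proof of Lemma \ref{lem:module}}\label{app:module}
Call a move \emph{up} or \emph{down} according to its direction. Call a profile $z$ \emph{low} at an input if it admits no down move there. By monotonicity, a low profile is a barrier: moves made at that input or at larger ones never leave $\{x:x\ge z\}$.

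Fix an input and a low profile $z$. Let $\mc U(z)$ be the set of profiles obtained from $z$ by up moves. We first show that $\mc U(z)$ is closed under all moves, and that all down moves in it are neutral. Suppose that players $i_1,\dots,i_k$ move up in this order, and that some player can then move down. By the barrier property, it is some $i_r$. The value of $f_{i_r}$ was nonnegative when she moved up, has since increased by $2\sum_{s>r}W_{i_ri_s}$, and is now nonpositive. So it is zero, and $W_{i_ri_s}=0$ for $s>r$. By reciprocation, $W_{i_si_r}=0$ for $s>r$. Omitting $i_r$ therefore leaves a valid sequence of up moves, as required.

(i) A class contains a low profile $z$, obtained by making down moves as long as possible. It therefore equals $\mc U(z)$, has least element $z$, and admits only neutral down moves. By symmetry, it admits only neutral up moves.

(ii) Starting from $x$, let interior players move down as long as possible, and call the result $z$. Then $z\le x$, $y(z)=y(x)$, and $z$ lies in the class of $x$. By (i), every player with $z_i=1$ has $f_i(z)\ge0$ at input $u$. The inequality is strict for interior players, and becomes strict for the others at any larger input. So $z$ is low at all inputs greater than $u$, and the barrier property applies.

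(iii) Keep the same $z$. The moves from $x$ to $z$ are neutral and do not depend on the input, so $x\in\mc U(z)$ at input $\tilde u$. Let $w$ be the least element of a class at $\tilde u$ reachable from $x$. Then $w$ is low at $\tilde u$ and $w\in\mc U(z)$. By the barrier property, it suffices to show that $y(w)>y(z)$.

Otherwise, $w$ is obtained from $z$ by up moves of interior players alone. These moves are also available at input $u$, inside the class of $x$, so they are neutral. The last one could be undone, although $w$ is low. Hence there are none, and $w=z$. But then $x$ lies in the class $\mc U(w)$ at $\tilde u$, contrary to the hypothesis.

Now drop reciprocation and allow only strict moves. A profile without down moves keeps this property under up moves. So exhausting first the down moves and then the up moves leads to an equilibrium, and the classes are the single equilibria. An equilibrium $x$ at $u$ is low at larger inputs, which gives (ii). In (iii) only up moves occur, and the first is made by a player with $p_i>0$. The equilibrium reached is thus a barrier with output greater than $y(x)$.

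The mirror statements follow by changing all signs. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:dumbbell}}\label{app:dumbbell}
For $j=1,2$, let $c_j$ be a neighbor of $m_j$ on $\mc Z_j$, and let $a_j$ be the other neighbor of $c_j$. Put $\mc P_j=\mc Z_j\setminus\{m_j,c_j\}$ and $\mc N=\mc V\setminus\{c_1,c_2\}$. Within $\mc N$, the set $\mc P_j$ is a path that hangs from $m_j$ and ends in the leaf $a_j$. The only cycle of $\mc N$ is $\mc Z_0$.

After a gauge transformation and a rescaling, $\bar W=W_{\mc N\mc N}$ is nonnegative, $W$ is symmetric on $\mc Z_1$ and on $\mc Z_2$, and
\[ W_{c_jm_j}>0>W_{c_ja_j}\,. \]
Put $b^j=W_{\mc Nc_j}$ and $\varphi_j(y)=(b^j)'y_{\mc N}=(Wy)_{c_j}$.

\subsection*{Step 1: a variable exchange rate}
For a positive $v\in\R^{\mc N}$, let $d_i(v)=(\bar Wv)_i/v_i$ and $L(v)=[d(v)]-\bar W$. This is a singular irreducible M-matrix \cite{BP}. Its kernel is spanned by $v$. Its left kernel is spanned by a positive vector $\ell$, which depends smoothly on $v$ under the normalization $\ell'\one=1$. Its proper principal submatrices have nonnegative inverses with positive diagonal.

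Put $\psi_i=\ell_i/v_i$. The equation $\ell'L(v)=0$ says that the numbers $\ell_iW_{ij}v_j$ form a circulation. So the net flow $v_iv_j(\psi_iW_{ij}-\psi_jW_{ji})$ vanishes on every relationship of $\mc N$ outside $\mc Z_0$, and has a constant value $I$ around $\mc Z_0$. In particular, $\psi_{m_j}/\psi_{e_j}$ does not depend on $v$. Also, $\psi$ is constant on $\mc P_j\cup\{m_j\}$, whence
\begin{equation}\label{work}
\ell'b^j=\psi_{m_j}\varphi_j(v)\,.
\end{equation}

Number the nodes consecutively along each of the two arcs of $\mc Z_0$ from $e_1$ to $e_2$. Let $\Gamma_k$ be the product of $W_{i,i+1}/W_{i+1,i}$ along arc $k$. Telescoping the flow equations gives
\[ \Gamma_1\psi_{e_1}-\psi_{e_2}=Ir_1\,,\qquad \Gamma_2\psi_{e_1}-\psi_{e_2}=-Ir_2\,. \]
Here $r_k$ is a linear combination, with fixed positive coefficients, of the numbers $1/(v_iv_{i+1})$ along arc $k$. Hence
\[ \psi_{e_2}/\psi_{e_1}=(\Gamma_1r_2+\Gamma_2r_1)/(r_1+r_2)\,. \]
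Since $\mc Z_0$ is not symmetrizable, $\Gamma_1\ne\Gamma_2$. Pick a node $o$ of $\mc Z_0$ other than $e_1$ and $e_2$. Then $\rho=\psi_{m_1}/\psi_{m_2}$ depends only on $v_{\mc Z_0}$, and it is strictly monotone in $v_o$.

\subsection*{Step 2: the two strokes}
We define a smooth, positive, $2\pi$-periodic velocity $v(t)$. Set $v_o=2\pm\cos t$, and $v_i=1$ for all other $i\notin\mc P_1\cup\{a_2\}$. Choose the sign so that $\rho$ increases with $\cos t$. Then the mean $\mu$ of $\rho(t)\cos t$ is positive. Define $v_{a_1}$ and $v_{a_2}$ by
\begin{equation}\label{phis}
\varphi_1(v)=\nu\cos t-\delta\,,\quad \varphi_2(v)=\nu\big(\tfrac\mu2-\rho(t)\cos t\big)\,.
\end{equation}
Here $\nu>0$ is fixed and so small that both velocities are positive, while $\delta>0$ is a small parameter. On $\mc P_1\setminus\{a_1\}$, define $v$ by requiring that $d_i(v)$ equal the constant $2(\bar W\one)_i$. This is a diagonally dominant linear system with a positive solution.

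Both functions in \eqref{phis} have negative mean. Nevertheless, by \eqref{work},
\[ \beta(t):=\ell'(b^1+b^2)=\psi_{m_2}\,(\nu\mu/2-\rho\,\delta) \]
is bounded away from zero and positive for small $\delta$. This is the source of the surplus. All bounds below are uniform as $\delta\to0$. Since $\ell'(b^1+b^2-\beta\one)=0$, there is a smooth periodic $\zeta(t)$ with
\begin{equation}\label{zeta}
L(v(t))\,\zeta(t)=b^1+b^2-\beta(t)\one\,.
\end{equation}

Let $\gamma(t)=\int_0^tv$ and $\Delta=\gamma(2\pi)$. For $i\in\mc N$, define $\alpha_i:\R\to\R$ by $\alpha_i(\gamma_i(t))=(\bar W\gamma(t))_i$. This function is increasing, with slope $d_i(v(t))$ and bounded second derivative. It satisfies $\alpha_i(\xi+\Delta_i)=\alpha_i(\xi)+d_i(\Delta)\Delta_i$, and it is linear for $i\in\mc P_1\setminus\{a_1\}$.

Let $z$ be the vector supported on $\mc P_1$ with $(L(\Delta)z)_{\mc P_1}=b^1_{\mc P_1}$. Then $z_{a_1}<0$. By the symmetry of $W$ on $\mc Z_1$, we have $\Delta_{m_1}(\bar Wz)_{m_1}=\Delta_{\mc P_1}'b^1_{\mc P_1}$. Since $\varphi_1(\Delta)=-2\pi\delta$ and $\Delta_{m_1}=2\pi$, it follows that
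\begin{equation}\label{offset}
b^1-L(\Delta)z=-\delta\one_{m_1}\,.
\end{equation}
Given a large $S_0$, let $S$ be the least number at least $S_0$ such that $Sz_{a_1}$ is an integer multiple of $\Delta_{a_1}$. Then
\begin{equation}\label{shift}
\alpha_i(\xi\pm Sz_i)=\alpha_i(\xi)\pm Sd_i(\Delta)z_i\,,\qquad i\in\mc N\,.
\end{equation}

For a small $\varepsilon>0$, put $\delta=\varepsilon^2$, $s_1=S+\varepsilon$, $s_2=\varepsilon$, and
\[ \gamma^\pm(t)=\gamma(t)\pm\big(Sz+\varepsilon\zeta(t)\big)\,. \]
All coordinates of these two curves are strictly increasing. By \eqref{zeta}--\eqref{shift} and Taylor's formula,
\begin{equation}\label{margin}
(\bar W\gamma^\pm)_i\pm(s_1b^1_i+s_2b^2_i)-\alpha_i(\gamma_i^\pm)=\pm\varepsilon\beta+O(\varepsilon^2)\,,
\end{equation}
where the implied constant depends on $S_0$.

At a state $y\in\R^{\mc V}$, say that $i\in\mc N$ is \emph{pushed down} if $(Wy)_i<\alpha_i(y_i)$, and \emph{pushed up} if the opposite inequality holds. By \eqref{margin}, all of $\mc N$ is pushed up along $\gamma^+$ when $y_{c_j}=s_j$, and pushed down along $\gamma^-$ when $y_{c_j}=-s_j$. In both cases the margin is uniform.

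\subsection*{Step 3: the periodic sequence}
Each $\varphi_j(\gamma^\pm(t))$ is a periodic function plus a strictly decreasing linear one. So there are arbitrarily large $T$ and $-T_0$ such that
\begin{equation}\label{ends}
\begin{aligned}
\varphi_1(\gamma^+(t))&\ge\varphi_1(\gamma^+(T))&&\text{for }t\le T\,,\\
\varphi_1(\gamma^-(t))&\le\varphi_1(\gamma^-(T_0))&&\text{for }t\ge T_0\,.
\end{aligned}
\end{equation}
Moreover, $\varphi_2(\gamma^\pm(t))$ increases by at most a constant $A$ over any time interval, with $A$ independent of $S_0$ and $\varepsilon$. The top and bottom states of $\mc N$ will be
\[ X=\gamma^+(T)+\eta\one_{a_1}\,,\qquad Y=\gamma^-(T_0)-\eta\one_{a_1}\,. \]
The parameters are chosen in this order: $S_0$ large, $\varepsilon$ small, $T-T_0$ large, and $\eta>0$ small.

We describe the \emph{descent}, from $(X,s_1,s_2)$ to $(Y,-s_1,-s_2)$. The \emph{ascent} is its mirror image, with $\gamma^+$ in place of $\gamma^-$. Call a step of a node of $\mc N$ \emph{admissible} if, at the end of the step, the node is still pushed in the direction of the step. Let $\mc K=\mc N\setminus\{a_1\}$, which is connected.

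\emph{a) Switch.} Lower $y_{c_1}$ from $s_1$ to $-s_1$.

\emph{b) Signal.} Let $i_1=m_1,\dots,i_k=m_2$ be a shortest path in $\mc N$. Let $i_{k+1}=m_2,\dots,i_n$ be a walk in $\mc K$ that visits all of $\mc K$. For $r=1,\dots,n$, lower node $i_r$ by $\theta^rS$. Between $r=k$ and $r=k+1$, lower $y_{c_2}$ from $s_2$ to $-s_2$. Here $\theta=\min\{1/2,w/(4\Lambda)\}$, where $w$ is the least absolute value of a nonzero weight and $\Lambda$ bounds the slopes of the $\alpha_i$.

These steps are admissible. Indeed, at the top $|(Wy)_i-\alpha_i(y_i)|\le1$ by \eqref{margin}. Let node $i$ be first visited at index $r$. The preceding step lowers $(Wy)_i$ by at least $w\theta^{r-1}S$. The visits to $i$ lower $\alpha_i(y_i)$ by at most $2\Lambda\theta^rS\le w\theta^{r-1}S/2$ in total. No step of the descent raises $(Wy)_i$ for $i\in\mc K$, except by $O(\varepsilon)$ when $i=a_2$. For large $S_0$, every node of $\mc K$ is thus pushed down, with margin at least one, from its first visit to the end of the signal. Call $\hat X$ the resulting state of $\mc N$.

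\emph{c) Stroke.} As $t$ decreases from a large value to $T_0$, the curve $\min\{\hat X,\gamma^-(t)\}$ descends from $\hat X$ to $\gamma^-(T_0)$. Since $\bar W\ge0$, every node of $\mc K$ is pushed down all along it, with a uniform margin. The same holds for $a_1$ from the moment at which it starts to move. Perturb the curve slightly, keeping its endpoints, so that the coordinates in $\mc K$ decrease strictly.

Cut the curve into short pieces. Traverse each piece by a closed walk, based at $i_n$, that visits all of $\mc K$, and also $a_1$ if $a_1$ moves in that piece. At each arrival, lower the node by an equal share of its decrease in the piece. Let the last walk continue to $a_1$ and end there, and add $\eta$ to this final step. For small $\eta$, and then a small enough perturbation and short enough pieces, all steps are admissible. Moreover, all states before the final step are as close to the curve as we wish, compared with $\eta$.

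\subsection*{Step 4: the circuit inequalities}
By the mirror symmetry of the construction, it suffices to check \eqref{record} for a level crossed downward in step $s$ and next upward in step $t$.

\emph{A level $\xi$ of a node $i\in\mc N$.} Admissibility and the monotonicity of $\alpha_i$ give
\[ (Wy^{s-1})_i<\alpha_i(\xi)<(Wy^{t-1})_i\,. \]
From step $s$ to the end of the descent, $(Wy)_i$ does not increase, because $a_j$ moves only after $c_j$ has switched. So \eqref{record} holds up to the bottom state.

During the ascent, step $t-1$ strictly raises $(Wy)_i$. Indeed, it is made by a neighbor of $i$ in $\mc N$, or by $c_j$ with $i=m_j$. No step of the ascent lowers $(Wy)_i$, with two exceptions.
\begin{itemize}
\item The switch of $c_1$ lowers $(Wy)_{a_1}$. This is harmless, since it is the first step of the ascent.
\item The switch of $c_2$ lowers $(Wy)_{a_2}$ by $O(\varepsilon)$. If $a_2$ is not adjacent to $m_2$, no earlier step of the ascent has changed $(Wy)_{a_2}$. If it is adjacent, the next step is made by $m_2$ and more than makes up for the loss.
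\end{itemize}
This proves \eqref{record} for $i\in\mc N$.

For the two switches, note that every state of the descent before the final step is of one of two kinds. Either it lies within a distance of $X$ that does not depend on $T$ and $T_0$, or it is close to a point $\gamma^-(t)$ with $t\ge T_0$. Both differences $\varphi_j(X)-\varphi_j(Y)$ tend to $-\infty$ as $T-T_0$ grows. So the states of the first kind satisfy $\varphi_j<\varphi_j(Y)$.

\emph{The node $c_1$.} It switches up at the bottom state, where
\[ \varphi_1(Y)=\varphi_1(\gamma^-(T_0))+\eta\,|W_{c_1a_1}|\,. \]
By \eqref{ends}, this exceeds $\varphi_1$ at the states of the second kind as well. Hence \eqref{record} holds.

\emph{The node $c_2$.} Throughout the descent, $\varphi_2\le\varphi_2(Y)+A+1$. In the ascent, $\varphi_2$ remains equal to $\varphi_2(Y)$ until the $k$-th step of the signal. That step raises it by $W_{c_2m_2}\theta^kS$, which exceeds $A+1$ for large $S_0$. The switch of $c_2$ follows immediately, so \eqref{record} holds again.

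The periodic sequence formed by the descent and the ascent is therefore a circuit. \hfill$\blacksquare$

\end{document}
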